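\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem*{loj}{\L ojasiewicz gradient inequality}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\trace}{\operatorname{trace}}

\title{Swapping and Squaring: A Short Convergence Proof for\\ Symmetric Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric nonnegative matrix factorization (NMF) can be computed by letting the two factors differ and penalizing their difference. Zhu, Li, Liu and Li proved that a finite penalty forces the factors to agree, and that the alternating algorithms SymANLS and SymHALS converge, at least sublinearly, to a critical point of the symmetric problem. We give a short proof of the whole result. One inequality, obtained by expanding two squares, yields both the agreement of the factors and the descent of the algorithms. Writing each variable as a square then reduces convergence to the classical \L ojasiewicz inequality for a polynomial. The proof uses no nonsmooth analysis and treats the two algorithms together.
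\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) approximates a data matrix by a product $UV^\T$ of two entrywise nonnegative factors. In symmetric NMF the data matrix $X\in\R^{n\times n}$ is symmetric and the factors must coincide:
\begin{equation}\label{eq:sym}
\min_{U\in\R^{n\times r}}\ h(U)=\frac12\|X-UU^\T\|_F^2,\quad\text{subject to } U\ge0 .
\end{equation}
Alternating minimization needs two separate factors. Following Kuang et al.~\cite{kuang}, one can restore them by solving, for some $\lambda>0$,
\begin{equation}\label{eq:split}
\min_{U,V\in\R^{n\times r}}\ g(U,V)=\frac12\|X-UV^\T\|_F^2+\frac\lambda2\|U-V\|_F^2,\quad\text{subject to } U\ge0,\ V\ge0 .
\end{equation}
The main result of Zhu, Li, Liu and Li~\cite{zhu} justifies this approach. If $\lambda$ exceeds an explicit threshold, then the iterates of SymANLS and SymHALS for \eqref{eq:split} converge, at least sublinearly, to a pair $(U^\star,U^\star)$ with $U^\star$ critical for \eqref{eq:sym}. The result has two parts, agreement of the factors \cite[Theorems 1 and 2]{zhu} and convergence of the iterates \cite[Theorems 3 and 4]{zhu}, which are combined in \cite[Corollaries 1 and 2]{zhu}.

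\paragraph{Main Contributions} We prove all of these statements with no additional hypothesis. There are three simplifications.
\begin{itemize}
\item \emph{One inequality serves both parts.} Lemma~\ref{lem:compare} compares the values of $g$ at two points. Applied to a critical point $(U,V)$ and its swap $(V,U)$, which have the same value, it gives $U=V$. Applied to two consecutive points of an algorithm, it gives sufficient decrease. We need no multipliers, no trace inequality, and no identity isolating $UV^\T-VU^\T$.
\item \emph{The convergence proof is smooth.} By complementary slackness, the polynomial obtained from $g$ by squaring every variable has a small gradient at the square roots of the iterates. This one-line observation, equation \eqref{eq:grad}, replaces the subdifferential calculus and the Kurdyka--\L ojasiewicz (KL) theory of nonsmooth semialgebraic functions.
\item \emph{Progress is measured by the decrease of the objective.} Convergence and its rate then come from two telescoping sums, with no recursion on step lengths. The order of the updates plays no role, so SymHALS, whose proof is only sketched in \cite{zhu}, needs no separate argument.
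\end{itemize}
Beyond calculus and linear algebra, we quote only the classical \L ojasiewicz gradient inequality for a polynomial. It is the smooth special case of the KL theorem quoted in \cite{zhu}.

\paragraph{Related Work} In \cite{zhu} and its journal version \cite{li}, agreement is proved by subtracting the two stationarity equations, pairing the difference with $U-V$, and rearranging the quartic terms. Yang et al.~\cite{yang} extend the statement to more general regularized models. The closest work, and the shortest proof of agreement that we know, is that of Hu~\cite{hu}. It carries out the same pairing for any transpose-symmetric convex loss, and uses monotonicity of the loss gradient between $UV^\T$ and $VU^\T$. Our inequality \eqref{eq:swap} and the threshold in Theorem~\ref{thm:descent}, which is at most that of \cite{zhu}, are contained in the results of \cite{hu}, where the spectral criterion is credited to earlier work of Hu et al. The swap argument is the function-value counterpart of that monotonicity argument. Its advantage is that it requires no computation beyond the one already needed for descent.

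The larger saving is in the convergence part. The analyses in \cite{zhu,li,yang,hu} all use the nonsmooth KL framework \cite{ab,bst}, as does the general theorem of Xu and Yin \cite{xy} on block minimization. Our tools are older. Squared variables are a standard way to remove sign constraints \cite{dw}, and their effect on KL exponents is studied in \cite{olpw,ouyang}. Schneider and Uschmajew \cite{su} transfer the classical \L ojasiewicz inequality to a constraint set through an analytic parametrization, and Uschmajew \cite{usch} applies it to unconstrained alternating least squares. Lemma~\ref{lem:scalar} is a form of \L ojasiewicz's length estimate, as adapted to descent methods in \cite{ama}. The square root of the decrease also serves as a measure of progress in the analysis of nonmonotone methods \cite{qian}. What is new here is the short proof assembled from these ideas.

\section{From Nonsymmetric NMF Back to Symmetric NMF}
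\label{sec:agree}

Throughout, $X$ is any real symmetric matrix, $\lambda>0$, and $\|\cdot\|_2$ is the spectral norm. As in \cite{li}, $\sigma_n(X)$ denotes the smallest eigenvalue of $X$. For the positive semidefinite matrices considered in \cite{zhu}, this is also the smallest singular value.

We regard $W=(U,V)$ as a vector in $\R^{2nr}$, with entries $W[i]$ and Euclidean norm $\|W\|_F$. A point $W\ge0$ is \emph{critical} for \eqref{eq:split} if
\begin{equation}\label{eq:crit}
\langle\nabla g(W),W'-W\rangle\ge0\quad\text{for all } W'\ge0,
\end{equation}
and likewise for \eqref{eq:sym} with $h$ in place of $g$. This is the definition in \cite{zhu}, written without the indicator function of the constraint.

\begin{thm}\label{thm:agree}
Let $(U,V)$ be a critical point of \eqref{eq:split} such that
\[
\|UV^\T\|_2<2\lambda+\sigma_n(X)\qquad\text{or}\qquad \|UV^\T-X\|_2<2\lambda .
\]
Then $U=V$, and $U$ is a critical point of \eqref{eq:sym}.
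\end{thm}

The first alternative is \cite[Theorem 1]{zhu}. The proof rests on the following comparison.

\begin{lem}\label{lem:compare}
For all $U,V,A,B\in\R^{n\times r}$, with $E=UV^\T-X$,
\[
g(U+A,V+B)-g(U,V)\ \ge\ \langle\nabla g(U,V),(A,B)\rangle+\langle E,AB^\T\rangle+\frac\lambda2\|A-B\|_F^2 .
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
The product of the factors changes by $H=AV^\T+UB^\T+AB^\T$, so the left side equals
\[
\langle E,H\rangle+\frac12\|H\|_F^2+\lambda\langle U-V,A-B\rangle+\frac\lambda2\|A-B\|_F^2 .
\]
Its part linear in $(A,B)$, namely $\langle E,AV^\T+UB^\T\rangle+\lambda\langle U-V,A-B\rangle$, is the gradient term. Now drop $\frac12\|H\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agree}]
Put $D=U-V$ and apply Lemma~\ref{lem:compare} with $(A,B)=(-D,D)$, which swaps the factors. The left side is $g(V,U)-g(U,V)=0$ because $X$ is symmetric. The gradient term is nonnegative by \eqref{eq:crit} with $W'=(V,U)$. Hence
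\begin{equation}\label{eq:swap}
2\lambda\|D\|_F^2\ \le\ \langle E,DD^\T\rangle=\sum_{j=1}^r d_j^\T(UV^\T-X)d_j ,
\end{equation}
where the $d_j$ are the columns of $D$. Either hypothesis gives $d^\T(UV^\T-X)d<2\lambda\, d^\T d$ for every $d\neq0$, so $D=0$. Finally, since $h(Z)=g(Z,Z)$, taking $W'=(Z,Z)$ in \eqref{eq:crit} gives $\langle\nabla h(U),Z-U\rangle\ge0$ for all $Z\ge0$.
\end{proof}

The second alternative involves only the residual, which every descent method controls.

\begin{thm}\label{thm:descent}
Let $U_0\ge0$ and $\lambda>\frac12\|X-U_0U_0^\T\|_F$. Suppose an algorithm starts at $(U_0,U_0)$, never increases $g$, and converges to a critical point $(U^\star,V^\star)$ of \eqref{eq:split}. Then $U^\star=V^\star$, and $U^\star$ is a critical point of \eqref{eq:sym}.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
Theorem~\ref{thm:agree} applies because
\[
\|U^\star V^{\star\T}-X\|_2^2\le2g(U^\star,V^\star)\le2g(U_0,U_0)=\|X-U_0U_0^\T\|_F^2<4\lambda^2 .\qedhere
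\]
\end{proof}

Since $\|X\|_2\ge\sigma_n(X)$, this covers every $\lambda$ allowed by \cite[Theorem 2]{zhu}, that is,
\begin{equation}\label{eq:old}
\lambda>\frac12\left(\|X\|_2+\|X-U_0U_0^\T\|_F-\sigma_n(X)\right).
\end{equation}

\section{Alternating Algorithms for Symmetric NMF}
\label{sec:alg}

It remains to show that the algorithms of \cite{zhu} satisfy the hypotheses of Theorem~\ref{thm:descent}, and to bound their rate of convergence.

\subsection{SymANLS and SymHALS as sweeps}

A \emph{block} is a set of entries lying all in $U$ or all in $V$. To \emph{update} a block is to minimize $g$ over nonnegative values of its entries, with the other entries fixed. The penalty makes this problem strongly convex, so the minimizer exists and is unique. For a fixed integer $s$, a \emph{sweep} is a succession of at most $s$ updates whose blocks together contain every entry.

\begin{itemize}
\item An iteration of SymANLS updates $U$ and then $V$. It is a sweep with $s=2$.
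\item An iteration of SymHALS updates the columns $u_1,v_1,\dots,u_r,v_r$ in turn. It is a sweep with $s=2r$.
\end{itemize}
An iteration of the accelerated SymHALS of \cite{li}, with $L$ inner passes, is also a sweep, with $s=2rL$.

\subsection{Convergence guarantees}

Let $W_k=(U_k,V_k)$ be obtained from $W_{k-1}$ by a sweep, for $k=1,2,\dots$. We assume $W_0\ge0$. This is no restriction in Theorem~\ref{thm:conv}, since one sweep makes any starting point nonnegative. The points \emph{visited} in sweep $k$ are $W_{k-1}$ and the results of the updates in that sweep.

\begin{lem}\label{lem:sweep}
No update increases $g$, and the points visited in all sweeps form a bounded set. Every point $Z$ visited in sweep $k$ satisfies
\begin{equation}\label{eq:near}
\|Z-W_k\|_F\le s\sqrt{2/\lambda}\;\delta_k,\qquad\text{where }\ \delta_k=\sqrt{g(W_{k-1})-g(W_k)} .
\end{equation}
\end{lem}

\begin{thm}[Convergence of the iterates]\label{thm:conv}
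For every $\lambda>0$, the sequence $\{W_k\}$ converges to a critical point $W^\star$ of \eqref{eq:split}, and $\|W_k-W^\star\|_F=O(k^{-\alpha})$ for some $\alpha>0$.
\end{thm}

Both statements are proved in Section~\ref{sec:proofs}. The bound $O(k^{-\alpha})$ is what ``at least sublinear'' means in \cite{zhu}, so Theorem~\ref{thm:conv} contains \cite[Theorems 3 and 4]{zhu}. The main result of that paper follows.

\begin{cor}[Convergence to a critical point of symmetric NMF]\label{cor:main}
Start SymANLS or SymHALS at $U_0=V_0\ge0$. Let $\lambda$ satisfy \eqref{eq:old}, or merely $\lambda>\frac12\|X-U_0U_0^\T\|_F$. Then the iterates converge to a pair $(U^\star,U^\star)$, where $U^\star$ is a critical point of \eqref{eq:sym}. The error is $O(k^{-\alpha})$ for some $\alpha>0$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Lemma~\ref{lem:sweep} gives descent, Theorem~\ref{thm:conv} gives convergence and the rate, and Theorem~\ref{thm:descent} identifies the limit.
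\end{proof}

\paragraph{Remark.} If $\lambda>\frac12\|X\|_F$, the conclusion holds from any starting point. Indeed, at a critical point $(U,V)$, apply Lemma~\ref{lem:compare} with $(A,B)=(-U,0)$ and with $(A,B)=(0,-V)$, and add the results. The terms $\frac\lambda2\|U\|_F^2$ and $\frac\lambda2\|V\|_F^2$ cancel, leaving $2g(U,V)\le\|X\|_F^2$. Thus $\|UV^\T-X\|_2\le\|X\|_F<2\lambda$, and Theorem~\ref{thm:agree} applies to every critical point.

\section{Proofs for Section~\ref{sec:alg}}
\label{sec:proofs}

\subsection{Two ingredients}

The first ingredient is the one result that we quote; see \cite{loj} or \cite{ama}.

\begin{loj}
Let $G$ be a real polynomial on $\R^N$. Every $a\in\R^N$ has an open neighborhood on which
\[
|G(y)-G(a)|^\theta\le C\|\nabla G(y)\|
\]
for some constants $\theta\in(0,1)$ and $C>0$.
\end{loj}

The second concerns sequences of real numbers.

\begin{lem}\label{lem:scalar}
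Let $e_0\ge e_1\ge\cdots$ tend to $0$, and put $\delta_k=\sqrt{e_{k-1}-e_k}$. Suppose that $e_k^\theta\le C\delta_k$ for all $k>k_0$, where $\frac12<\theta<1$. Then
\[
\sum_{j>k}\delta_j=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
If some $e_k$ is zero, all later $\delta_j$ vanish. Otherwise, for $j>k_0$ we have $\delta_j>0$ and
\[
e_{j-1}^\theta=(e_j+\delta_j^2)^\theta\le e_j^\theta+\delta_j^{2\theta}\le K\delta_j,\qquad K=C+e_0^{\theta-1/2}.
\]
So $t^{-\theta}\ge1/(K\delta_j)$ on the interval $[e_j,e_{j-1}]$, which has length $\delta_j^2$. Therefore
\[
\delta_j\le K\int_{e_j}^{e_{j-1}}t^{-\theta}\,dt,\qquad 1\le K^2\int_{e_j}^{e_{j-1}}t^{-2\theta}\,dt .
\]
For $k>k_0$, sum the first inequality over $j>k$ and the second over $k_0<j\le k$:
\[
\sum_{j>k}\delta_j\le\frac{K}{1-\theta}\,e_k^{1-\theta},\qquad k-k_0\le\frac{K^2}{2\theta-1}\,e_k^{1-2\theta}.
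\]
The second bound gives $e_k=O(k^{-1/(2\theta-1)})$. Substitute this into the first.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sweep}}

Suppose an update takes $W$ to $W^+$. Apply Lemma~\ref{lem:compare} at $W^+$ with $(A,B)=W-W^+$. One of $A$ and $B$ is zero, so $AB^\T=0$ and $\|A-B\|_F=\|W-W^+\|_F$. The gradient term is nonnegative because $W^+$ minimizes $g$ on the segment joining it to $W$. Hence
\[
g(W)-g(W^+)\ge\frac\lambda2\|W-W^+\|_F^2 .
\]
Thus $g$ never increases, and each of the at most $s$ updates in sweep $k$ moves the point by at most $\sqrt{2/\lambda}\,\delta_k$. This proves \eqref{eq:near}. The bound $g\le g(W_0)$ keeps both $U-V$ and $UV^\T$ bounded, and therefore also
\[
\|U\|_F^2+\|V\|_F^2=\|U-V\|_F^2+2\trace(UV^\T).
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

The values $g(W_k)$ decrease to a limit $g^\star\ge0$. Put $e_k=g(W_k)-g^\star$, so that $\delta_k^2=e_{k-1}-e_k$.

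For each entry $i$, let $Z_{k,i}$ be the result of the last update in sweep $k$ whose block contains $i$. The $i$-th entry of $Z_{k,i}$ equals $W_k[i]$, and it minimizes $g$ over $[0,\infty)$ when the other entries of $Z_{k,i}$ are fixed. Writing $\partial_i$ for the partial derivative in entry $i$, we get
\begin{equation}\label{eq:slack}
\partial_ig(Z_{k,i})\ge0,\qquad W_k[i]\;\partial_ig(Z_{k,i})=0 .
\end{equation}

Consider the polynomial $G(Y)=g(Y\odot Y)$, where $\odot$ is the entrywise product. Let $Y_k$ be the entrywise square root of $W_k$, so that $G(Y_k)=g(W_k)$. By \eqref{eq:slack} we have $Y_k[i]\,\partial_ig(Z_{k,i})=0$, and hence
\begin{equation}\label{eq:grad}
\partial_iG(Y_k)=2Y_k[i]\,\partial_ig(W_k)=2Y_k[i]\big(\partial_ig(W_k)-\partial_ig(Z_{k,i})\big)=O(\delta_k).
\end{equation}
The last step uses Lemma~\ref{lem:sweep} and the fact that the polynomial $\partial_ig$ is Lipschitz on bounded sets.

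The accumulation points of the bounded sequence $\{Y_k\}$ form a compact set on which $G=g^\star$. Cover this set by finitely many of the neighborhoods that the \L ojasiewicz inequality provides at its points. For large $k$, the point $Y_k$ lies in one of them and $e_k\le1$. Choose $\theta\in(\frac12,1)$ at least as large as each of the finitely many exponents. Then \eqref{eq:grad} gives
\[
e_k^\theta=O\big(\|\nabla G(Y_k)\|_F\big)=O(\delta_k).
\]
By \eqref{eq:near} and Lemma~\ref{lem:scalar}, with $\alpha=\frac{1-\theta}{2\theta-1}$,
\[
\sum_{j>k}\|W_j-W_{j-1}\|_F\le s\sqrt{2/\lambda}\,\sum_{j>k}\delta_j=O(k^{-\alpha}).
\]
So $W_k$ converges to some $W^\star\ge0$, and $\|W_k-W^\star\|_F=O(k^{-\alpha})$.

Finally, $Z_{k,i}\to W^\star$ for each $i$, by \eqref{eq:near}. Passing to the limit in \eqref{eq:slack} gives $\nabla g(W^\star)\ge0$ and $\langle\nabla g(W^\star),W^\star\rangle=0$. These imply \eqref{eq:crit}, so $W^\star$ is critical. \qed

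\paragraph{Remark.} The proof in \cite{zhu} also expresses the rate through a KL exponent $\theta'$ of the constrained objective, which may be smaller than our $\theta$. That refinement follows from the same estimates. By \eqref{eq:slack}, the vector with entries $\partial_ig(W_k)-\partial_ig(Z_{k,i})$ is a subgradient of the constrained objective at $W_k$, and its norm is $O(\delta_k)$. By the definition of $\theta'$, we then have $e_k^{\theta'}=O(\delta_k)$ as long as $e_k>0$. If $\theta'>\frac12$, Lemma~\ref{lem:scalar} gives $\alpha=\frac{1-\theta'}{2\theta'-1}$. If $\theta'\le\frac12$, then $e_k=O(e_{k-1}-e_k)$, so $e_k$ and $\delta_k$ decay geometrically and the convergence is linear.

\end{document}
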